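# A Short Proof of Finite Termination for the Gale-Shapley Algorithm with Irrational Problem Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the Gale-Shapley algorithm for the stable allocation problem, in which finitely many jobs of real-valued size are divided among finitely many machines of real-valued capacity. Dean, Goemans and Immorlica proved that the algorithm always terminates, whatever the order in which jobs are selected. We give a short proof of their theorem. With finitely many exceptions, a proposal or rejection passes on exactly the load that its sender has received since it last acted, so it is at least as large as some earlier step. The steps are therefore bounded away from zero, while their total size is finite. Karzanov used a lower bound on step sizes to analyze a related algorithm for stable flows. Our way of obtaining the bound needs no auxiliary graph, no division of the run into phases, and no reference to the preferences.

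## 1 Introduction

The Gale-Shapley (GS) algorithm [5] is built from two operations. In the version for the stable allocation problem [1], a job with unassigned load *proposes* as much of it as possible to its favorite remaining machine, and an overloaded machine *rejects* load from the jobs it likes least. A job never proposes again to a machine that has rejected it, even in part.

With integral data, every operation moves at least one unit of load, and termination is immediate. With real data, one must exclude an infinite sequence of ever smaller operations, as can occur in the Ford-Fulkerson maximum flow algorithm [4]. Answering a question of Baïou and Balinski [1], Dean, Goemans and Immorlica [2, Theorem 2] showed that the GS algorithm is always finite. Their proof gives each edge one of five labels and determines the structure of the subgraph of fractional edges. It then shows that one of four "transient configurations" is always present, and uses induction on the size of the instance to show that none can persist.

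The simplest related argument we know is due to Karzanov [7, Proposition 3.3]. He proves that a preflow algorithm for stable flows, a generalization of stable allocations, is finite for real capacities. His algorithm differs from the GS algorithm, but his reasoning can be adapted to it. He maintains an auxiliary graph of "active" and "critical" edges, selected by the preference orders, and bounds the number of times it changes. For each phase between changes, he then proves an invariant: no positive excess falls below the smallest one present when the phase began. This bounds the steps of the phase from below, and the capacities bound their number.

We share Karzanov's plan of bounding the steps from below. The fact that the load on an edge first rises and then falls is noted in both [2] and [7], and our "partial" and "full" moves are essentially the saturating and nonsaturating pushes of Goldberg and Tarjan [6]. Our contribution is a more direct route to the lower bound. We never examine the global state of the algorithm, and only compare *two consecutive steps of a single node*. If both leave that node with zero excess, then the second is a sum of earlier steps, so it cannot be smaller than all of them. This one remark replaces the auxiliary graph, the phases and the invariant, and it treats jobs and machines alike. Since it ignores preferences, it also shows that proposals and rejections may be interleaved arbitrarily, for instance by letting all jobs propose before any machine responds.

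The proof gives no polynomial bound on the running time, and the GS algorithm can indeed take exponential time [2]. Strongly polynomial algorithms for the problem appear in [1, 3].

The next section states the problem and the algorithm, and then proves the theorem. The proof uses no outside results.

## 2 The GS Algorithm with Real-Valued Data

### 2.1 The Stable Allocation Problem

There are $n$ jobs and $m$ machines, which together we call *nodes*. Job $i$ has size $p_i$, machine $j$ has capacity $c_j$, and the edge $(i,j)$ has capacity $u_{ij}$. All of these are arbitrary nonnegative real numbers. Each node ranks the nodes on the other side.

An *assignment* $x$ places a load $x_{ij}\in[0,u_{ij}]$ on each edge. The *excess* of a job $i$ and of a machine $j$ are

$$e(i)=p_i-\sum_{j}x_{ij},\qquad e(j)=\sum_{i}x_{ij}-c_j .$$

Thus a job has positive excess when some of it is unassigned, and a machine has positive excess when it is overloaded. The problem asks for an assignment that respects all sizes and capacities and is stable with respect to the rankings. Stability plays no part in termination, so we omit its definition.

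### 2.2 The Proposal and Rejection Algorithm

Initially $x=0$, and each job $i$ holds a list $L_i$ of the machines $j$ with $u_{ij}>0$, in order of preference. There are two operations.

- A **proposal** from $i$ to $j$ is allowed when $e(i)>0$ and $j\in L_i$. It increases $x_{ij}$ by $\min(e(i),\,u_{ij}-x_{ij})$. If $x_{ij}$ reaches $u_{ij}$, it deletes $j$ from $L_i$.
- A **rejection** from $j$ to $i$ is allowed when $e(j)>0$ and $x_{ij}>0$. It decreases $x_{ij}$ by $\min(e(j),\,x_{ij})$, and deletes $j$ from $L_i$ if it is still there.

The GS algorithm repeats the following iteration.

1. Choose any job $i$ with $e(i)>0$ and $L_i\neq\emptyset$. If there is none, stop.
2. Let $i$ propose to the first machine $j$ on $L_i$.
3. While $e(j)>0$, let $j$ reject its least preferred job $k$ with $x_{kj}>0$.

This is the algorithm of [2], up to two conventions.¹ First, we leave edges with $u_{ij}=0$ off the lists. Keeping them adds at most one idle iteration per edge. Second, in [2] the algorithm runs until no job has positive excess, and a large dummy machine $d$ is ranked last by every job. With $u_{id}=p_i$ and $c_d\ge\sum_i p_i$, this machine never rejects, so it leaves $L_i$ only when it holds all of job $i$. A job with positive excess then always has a nonempty list, and the two stopping rules agree.

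¹ We follow the verbal description in [2]. In the pseudocode of the June 2006 manuscript, the sum in step 3 should run over $j'\ne j$, and the difference in step 4 should have the opposite sign.

### 2.3 Termination of the GS Algorithm

Fix any sequence of allowed proposals and rejections, finite or infinite, beginning at the initial state.

**Definition 1.** *A* move *is a proposal or a rejection. Its* size *is the amount by which it changes $x_{ij}$. A move is* full *if its size equals the excess of its sender, and* partial *otherwise.*

Every move has positive size, because $x_{ij}<u_{ij}$ as long as $j\in L_i$. A move of size $\delta$ lowers the excess of its sender by $\delta$, raises that of its receiver by $\delta$, and changes no other excess.

**Observation 1.** *The moves on an edge $(i,j)$ have total size at most $2u_{ij}$, and at most two of them are partial.*

*Proof.* After a rejection, $j$ is permanently absent from $L_i$, so all proposals on the edge precede all rejections. Hence $x_{ij}$ first rises and then falls within $[0,u_{ij}]$, which bounds the total size. A partial proposal brings $x_{ij}$ to $u_{ij}$ and deletes $j$ from $L_i$, so it is the last proposal on the edge. A partial rejection brings $x_{ij}$ to $0$, where it stays, so it is the last rejection. $\square$

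**Theorem 1.** *For any nonnegative real data, every sequence of allowed proposals and rejections from the initial state is finite. In particular, the GS algorithm terminates after finitely many iterations, however the jobs are chosen.*

*Proof.* Call a move *ordinary* if it is full and its sender's previous move exists and was also full. Call it *exceptional* otherwise. An exceptional move is either partial, or its sender's next move after a partial one, or its sender's first move. By Observation 1, there are only finitely many exceptional moves. The first move of the sequence is one of them. Let $\varepsilon>0$ be the smallest of their sizes.

Consider an ordinary move, with sender $v$. The previous move of $v$ left it with excess zero, and the present move sends all the excess it now has. Its size is therefore the sum of the sizes of the moves that $v$ received in between, and this sum is nonempty because it is positive. So *every ordinary move is at least as large as some earlier move.*

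By induction along the sequence, every move has size at least $\varepsilon$. By Observation 1, there are at most $2\sum_{i,j}u_{ij}/\varepsilon$ moves. $\square$
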